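\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\score}{\mathrm{score}}

\title{Private Prediction via Weighted Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{differentially private predictor} uses a sensitive sample to label a stream of $T$ queries, and its sequence of answers must be private. Yan (2026) proved that $\tilde O(d^{3.5}\log^{3.5}T)$ examples suffice for every class of VC dimension $d$ when the stream is oblivious, and that $\tilde O(d^{5.5}\log T)$ suffice for halfspaces in $\R^d$ when it is adaptive.

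We give simpler proofs of both theorems, with the better bounds $\tilde O(d^{2}\log^{3}T)$ and $\tilde O(d^{5}\log T)$. Both come from one rule: split the remaining concepts by the query, and keep one part with probability proportional to its weight. No sparse vector technique or composition theorem is used. For general classes, the only result we import is Sauer's lemma.
\end{abstract}

\section{Introduction}
A PAC learner~\cite{Valiant84} sees random examples labeled by an unknown concept from a class $\cC$ and must return an accurate hypothesis. This is possible exactly when the VC dimension $d$ of $\cC$ is finite. If the hypothesis must also be differentially private~\cite{KLNRS08}, finite VC dimension is no longer enough: even thresholds on the real line cannot be learned~\cite{ALMM19}.

Dwork and Feldman~\cite{DF18} avoided this barrier by keeping the hypothesis secret and releasing only its values at query points. By composition, their predictor handles $T$ queries with about $d\sqrt T$ examples (see also~\cite{BTT18}). The dependence on $T$ is logarithmic if all queries are known at the start~\cite{BNS15}, and it disappears if they come from the training distribution~\cite{NB20,NNSY23}.

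Yan~\cite{Yan26} obtained a polylogarithmic dependence on $T$ for adversarial streams. His proof, the only one we know of, detects hard queries with the \texttt{BetweenThresholds} algorithm~\cite{BSU17} and retrains an ensemble after each of them. It then bounds the number of hard queries, applies advanced composition, and follows the growing error of the ensemble by induction and uniform convergence. We ask whether these steps are needed.

\begin{mdframed}
\begin{center}
Is there a direct proof, with one sampling rule for all queries and no retraining?
\end{center}
\end{mdframed}

\subsection{Adversary models}
We use the two adversarial online models of~\cite{Yan26}.
\begin{itemize}
\item \textbf{Oblivious online adversary.} The queries form an arbitrary sequence, fixed before the sample and the predictor's coins are drawn. The predictor sees them one by one.
\item \textbf{Adaptive online adversary.} Each query may be a function of the earlier answers.
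\end{itemize}

\subsection{Our Result}
We reprove and strengthen both main theorems of~\cite{Yan26}, under the same definitions of privacy and accuracy.
\begin{enumerate}
\item \textbf{Oblivious online adversary} (Theorem~\ref{thm:oblivious}). Every class of VC dimension $d$ has a private predictor with sample size $\tilde O(d^2\log^3T)$.
\item \textbf{Adaptive online adversary for halfspaces} (Theorem~\ref{thm:halfspace}). Halfspaces in $\R^d$ have a private predictor with sample size $\tilde O(d^5\log T)$.
\end{enumerate}
Table~\ref{tab:comparison} includes the error $\alpha$ and the privacy parameter $\varepsilon$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
\textbf{Setting} & \textbf{Yan~\cite{Yan26}} & \textbf{This work}\\
\hline
Oblivious, VC dimension $d$ & $\tilde O\big(d^{3.5}\log^{3.5}T/(\alpha^2\varepsilon)\big)$ & $\tilde O\big(d^{2}\log^{3}T/(\alpha\varepsilon)\big)$\\
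Adaptive, halfspaces in $\R^d$ & $\tilde O\big(d^{5.5}\log T/(\alpha^2\varepsilon)\big)$ & $\tilde O\big(d^{5}\log T/(\alpha\varepsilon)\big)$\\
\hline
\end{tabular}
\caption{Sample sizes, up to factors polylogarithmic in $d$, $\log T$ and $1/(\alpha\beta\varepsilon\delta)$.}
\label{tab:comparison}
\end{table}

\subsection{The main ideas}
\begin{enumerate}
\item \textbf{Ideas from previous works.}
\begin{enumerate}
\item \textbf{Shrinkage.} From Yan~\cite{Yan26} we take the idea of restricting the class by random answers. The two measures of progress are also his: the number of labelings of a fixed query sequence, and the dimension left after restricting to query hyperplanes.
\item \textbf{Paying only for uncertainty.} Each of our rounds is an exponential mechanism~\cite{MT07}. That a nearly certain outcome costs almost no privacy underlies the set cover analysis of Gupta et al.~\cite{GLMRT10} and the target charging of Cohen and Lyu~\cite{CL23}. Claim~\ref{clm:privacy} is an elementary form of this principle.
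\item \textbf{Subsamples and votes.} Exponential weights on the labelings of a random subsample appear in Dagan and Feldman~\cite{DF20}; see also~\cite{BNS15}. Voting over disjoint blocks is used in~\cite{DF18,BTT18}, and Beimel et al.~\cite{BMNS19} aggregate halfspaces through centerpoints. We pass from training error to true error by the standard replace-one argument~\cite{BE02}.
\end{enumerate}

\item \textbf{Sampling a part by its weight.} Suppose that one example changes any weight by a factor of at most $e^\eta$. Then choosing a part of probability $p$ has privacy loss $O(\eta(1-p))$. So we need weights that give accurate answers and keep the sum of the terms $1-p$ small.
\begin{enumerate}
\item \textbf{Oblivious adversary.} We restrict the class after \emph{every} answer. Then at most $(T+1)^d$ answer sequences are possible, and privacy follows at once from $1-p\le\ln(1/p)$. The weight of a set of concepts is the probability that it fits a noisy subsample of the data. With this weight, accuracy is a second application of Sauer's lemma.
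\item \textbf{Halfspaces under an adaptive adversary.} A query cuts parameter space into two sides and a hyperplane. We weight these by their Tukey depth in a fixed ensemble. By convexity, the hyperplane is at least as likely as the less likely side, so all uncertainty can be charged to drops in dimension.
\end{enumerate}
\end{enumerate}

\subsection{Discussion and Open Questions}
Our results concern sample size only, and we make no claim about running time. They leave open the questions of~\cite{Yan26}: a bound nearly linear in $d$, adaptive adversaries for general classes, and privacy for the queries.

\section{Prediction Model}
The model is that of~\cite{Yan26}, which adapts~\cite{NNSY23}. Throughout, $d\ge1$, $T\ge2$, $\varepsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1)$. We make the usual measurability assumptions.

\begin{mdframed}
\textbf{Private Prediction.} The predictor for $\cC\subseteq\{\pm1\}^X$ is given $S=((z_i,y_i))_{i=1}^N\in(X\times\{\pm1\})^N$. In each round $j\in[T]$ it secretly chooses a function $h_j:X\to\{\pm1\}$, then receives a query $x_j$ and answers $h_j(x_j)$. The \emph{transcript} is the list of queries and answers.
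\end{mdframed}

\begin{definition}
A predictor is an $(\varepsilon,\delta,\alpha,\beta)$-differentially private predictor against a family of adversaries if the following hold for each adversary in the family.
\begin{enumerate}
\item \textbf{Privacy.} The map from $S$ to the transcript is $(\varepsilon,\delta)$-differentially private.
\item \textbf{Accuracy.} Let $c\in\cC$, let the $z_i$ be i.i.d.\ from any distribution $\cD$, and let $y_i=c(z_i)$. Then with probability at least $1-\beta$, all of $h_1,\dots,h_T$ satisfy $\err_\cD(h_j):=\Pr_{x\sim\cD}[h_j(x)\ne c(x)]\le\alpha$.
\end{enumerate}
\end{definition}

Both properties survive averaging over the adversary's coins, so we take adversaries to be deterministic.

\section{Preliminaries}
\subsection{Learning Theory}
The VC dimension of $\cC$ is the largest size of a set on which $\cC$ realizes all labelings. We write $\err_S(h)$ for the fraction of examples in $S$ that $h$ mislabels. The second fact below is used only for halfspaces.

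\begin{fact}[Sauer's lemma~\cite{Sauer72}]
A class of VC dimension $d$ realizes at most $(t+1)^d$ labelings of any $t$ points.
\end{fact}

\begin{fact}[\cite{BEHW89}]\label{fact:pac}
Let $\cC$ have VC dimension $d$ and let $a,b\in(0,1/2]$. There is $m=O\big((d\log(1/a)+\log(1/b))/a\big)$ such that, for $m$ i.i.d.\ points from any $\cD$ labeled by any $c\in\cC$, with probability at least $1-b$ every consistent $f\in\cC$ has $\err_\cD(f)\le a$.
\end{fact}

\subsection{Differential Privacy}
\begin{definition}[\cite{DMNS06}]
Two datasets are \emph{neighbors} if one is obtained from the other by replacing one example. A randomized map $A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.
\end{definition}

\subsection{A Generic Framework}
Write $\cC=\{c_\theta:\theta\in\Theta\}$. Suppose that each $x\in X$ cuts $\Theta$ into at most three pieces, with $c_\theta(x)$ constant on each piece. The \emph{parts} of $V\subseteq\Theta$ at $x$ are its nonempty intersections with these pieces. A \emph{weight function} assigns a number $w_S(V)>0$ to each dataset $S$ and nonempty $V$. It is \emph{$\eta$-stable} if $w_{S'}(V)\le e^\eta w_S(V)$ for all $V$ and all neighbors $S,S'$.

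\begin{algorithm}[ht]
\caption{WeightedPredictor}\label{alg:generic}
\textbf{Input:} A dataset $S$. Start with $V_0=\Theta$. In round $j=1,\dots,T$:
\begin{enumerate}
\item Choose a part $V_j$ of $V_{j-1}$ at $x_j$, with probability proportional to $w_S(V_j)$.
\item Answer with the label that all members of $V_j$ give to $x_j$.
\end{enumerate}
\end{algorithm}

To define $h_j$ before the query arrives, we make the choice with a uniform seed $U_j\in(0,1]$ drawn in advance. For each $x$, list the parts of $V_{j-1}$ at $x$ from least to most likely, breaking ties by a fixed rule. Let $V_j(x)$ be the first part at which the cumulative probability reaches $U_j$, and let $h_j(x)$ be its label. Then $V_j=V_j(x_j)$.

Let $p_j$ be the probability of the part chosen in round $j$, given the past. The \emph{uncertainty} of the run is
\[
\Lambda=\sum_{j=1}^T(1-p_j).
\]
Both theorems use the next two claims, whose short proofs are in Appendix~\ref{app:generic}.

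\begin{claim}[Privacy of WeightedPredictor]\label{clm:privacy}
Fix an adversary and $M\ge2$, and let
\begin{equation}\label{eq:eta}
\eta=\frac{\varepsilon}{20\ln(M/\delta)}\qquad(\text{so that }\eta<1/2).
\end{equation}
If the weights are $\eta$-stable and $\E[e^{\Lambda/5}]\le M$ on every dataset, then the transcript of Algorithm~\ref{alg:generic} is $(\varepsilon,\delta)$-differentially private.
\end{claim}

\begin{claim}[Accuracy of voting]\label{clm:vote}
Let $k\ge s\ge1$ be integers. Let $f_1,\dots,f_k$ be independent random hypotheses with $\Pr[\err_\cD(f_i)>\alpha s/k]\le s/(6k)$. With probability at least $1-2^{-s}$, the set of points mislabeled by at least $2s$ of the $f_i$ has $\cD$-measure at most $\alpha$.
\end{claim}

\section{Private Prediction with Oblivious Adversary}
We first give weights for which Algorithm~\ref{alg:generic} is private and has small expected error in each round. A majority of independent copies then makes all rounds accurate at once.

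\subsection{Weights for Oblivious Adversary}
Take $\Theta=\cC$, and let $x$ split $V$ into the sets $V|_{x\to b}=\{f\in V:f(x)=b\}$ for $b=\pm1$. Put $M=(T+1)^d$, define $\eta$ by~\eqref{eq:eta}, and put $\rho=\eta/6$.

Given a dataset $S$ of size $n$, form a \emph{noisy subsample} $R$. Independently, each example is
\begin{itemize}
\item dropped, with probability $1-3\rho$;
\item included as it is, with probability $2\rho$;
\item included with its label flipped, with probability $\rho$.
\end{itemize}
Say that $V$ \emph{fits} $R$ if some member of $V$ agrees with all examples in $R$, and define
\[
w_S(V)=\Pr_R[V\text{ fits }R].
\]
Then $w_S(\emptyset)=0$, and every nonempty set has positive weight because $R$ may be empty. The predictor never draws $R$, which serves only to define the weights.

\subsection{Analysis}
Let $S^{-i}$ denote $S$ without its $i$-th example. Adding an example to $R$ cannot help $V$ fit it, and example $i$ is dropped with probability $1-3\rho$. Hence
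\begin{equation}\label{eq:stable}
(1-3\rho)\,w_{S^{-i}}(V)\le w_S(V)\le w_{S^{-i}}(V).
\end{equation}

\begin{corollary}[Privacy Guarantee]\label{cor:privacy}
For every fixed query sequence, Algorithm~\ref{alg:generic} with these weights is $(\varepsilon,\delta)$-differentially private.
\end{corollary}
\begin{proof}
The weights are $\eta$-stable by~\eqref{eq:stable}, since $1-3\rho=1-\eta/2\ge e^{-\eta}$. A run is determined by its answers, and these agree with a concept in $\cC$. By Sauer's lemma there are at most $M$ runs. A run has probability $\prod_jp_j\le e^{-\Lambda}$, so it contributes at most $1$ to $\E[e^{\Lambda/5}]$. Now apply Claim~\ref{clm:privacy}.
\end{proof}

\begin{claim}\label{clm:train}
Fix a dataset $S$ labeled by $c\in\cC$, a query sequence, and a round $j$. Then
\[
\E[\err_S(h_j)]\le\frac{d\log_2\big((n+1)(T+1)\big)}{\rho n}.
\]
\end{claim}
\begin{proof}
Write $w=w_S$, and let $F$ be the number of flipped examples in $R$. Let $V$ be one of the at most $(T+1)^d$ possible values of $V_{j-1}$, and let $P(V)$ be its probability. If $V$ fits $R$ then so does one of its parts, so $w(V)\le w(V|_{x\to+1})+w(V|_{x\to-1})$. Therefore
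\begin{equation}\label{eq:step}
\Pr[h_j(x)=b\mid V_{j-1}=V]\le\frac{w(V|_{x\to b})}{w(V)}\qquad\text{for all }x,b.
\end{equation}

\emph{Mistakes are bounded by flips.} By independence and~\eqref{eq:stable},
\[
\Pr[\text{example $i$ is flipped and $V$ fits $R$}]
=\rho\,w_{S^{-i}}(V|_{z_i\to-y_i})\ge\rho\,w(V|_{z_i\to-y_i}).
\]
Divide by $w(V)$, apply~\eqref{eq:step}, and sum over $i$:
\begin{equation}\label{eq:flips}
\rho n\,\E[\err_S(h_j)\mid V_{j-1}=V]\le\E[F\mid V\text{ fits }R].
\end{equation}

\emph{There are few flips.} Consider an outcome of $R$ that includes the examples indexed by $I\subseteq[n]$. Its probability times $2^F$ equals $(2\rho)^{|I|}(1-3\rho)^{n-|I|}$. By Sauer's lemma, $V$ fits at most $(n+1)^d$ outcomes with a given $I$. Summing over $I$ by the binomial theorem,
\[
\E[2^F\mid V\text{ fits }R]\le\frac{(n+1)^d(1-\rho)^n}{w(V)}.
\]
Exactly one sequence of answers leads to $V$. Multiplying~\eqref{eq:step} over these earlier rounds gives $P(V)\le w(V)/w(\cC)$. Also $w(\cC)\ge(1-\rho)^n$, because $c$ agrees with $R$ when nothing is flipped. Thus $P(V)\,\E[2^F\mid V\text{ fits }R]\le(n+1)^d$, and Jensen's inequality gives
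\[
\sum_VP(V)\,\E[F\mid V\text{ fits }R]
\le\log_2\sum_VP(V)\,\E[2^F\mid V\text{ fits }R]
\le\log_2\big((T+1)^d(n+1)^d\big).
\]
Averaging~\eqref{eq:flips} over $V$ completes the proof.
\end{proof}

\begin{corollary}[Accuracy Guarantee]\label{cor:accuracy}
Suppose that $\delta\le\alpha/200$ and
\begin{equation}\label{eq:n}
n\ge\frac{600\,d}{\alpha\rho}\log_2\big((n+1)(T+1)\big).
\end{equation}
Fix a query sequence, and let $S$ consist of $n$ i.i.d.\ points from $\cD$ labeled by $c\in\cC$. Then $\E[\err_\cD(h_j)]\le\alpha/100$ for every $j$.
\end{corollary}
\begin{proof}
Pick $i\in[n]$ uniformly and replace example $i$ by a fresh one. Call the new dataset $S'$, and let $h'_j$ be the round-$j$ hypothesis on $S'$. For fixed $S,i,S'$, apply Corollary~\ref{cor:privacy} to the query sequence with $z_i$ in place of $x_j$:
\[
\Pr[h'_j(z_i)\ne y_i]\le e^\varepsilon\Pr[h_j(z_i)\ne y_i]+\delta.
\]
Now average over $S,i,S'$. The left side becomes $\E[\err_\cD(h_j)]$, since $S'$ is distributed as $S$ and is independent of $z_i$. The right side becomes $e^\varepsilon\E[\err_S(h_j)]+\delta$. By Claim~\ref{clm:train}, this is at most $3\alpha/600+\alpha/200=\alpha/100$.
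\end{proof}

\begin{theorem}\label{thm:oblivious}
Every class of VC dimension $d$ has an $(\varepsilon,\delta,\alpha,\beta)$-differentially private predictor for $T$ queries against oblivious online adversaries, with sample size
\[
N=O\Big(B\log(BT)\log\frac T\beta\Big)=\tilde O\Big(\frac{d^2\log^3T}{\alpha\varepsilon}\Big),
\qquad\text{where}\quad
B=\frac{d}{\alpha\varepsilon}\Big(d\log T+\log\frac1{\alpha\delta}\Big).
\]
\end{theorem}
\begin{proof}
Replace $\delta$ by $\min\{\delta,\alpha/200\}$, choose $n$ satisfying~\eqref{eq:n}, and let $s=\lceil\log_2(T/\beta)\rceil$. Run $k=4s$ independent copies of Algorithm~\ref{alg:generic} on disjoint blocks of $n$ examples. Each copy updates by its own answers, and we release their majority, with ties going to $+1$.

Replacing an example affects only one copy. After conditioning on the other copies, privacy follows from Corollary~\ref{cor:privacy}.

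In a fixed round, the $k$ hypotheses are independent. By Corollary~\ref{cor:accuracy} and Markov's inequality, each has error above $\alpha/4$ with probability at most $1/25$. The majority errs only where at least $2s$ copies err. By Claim~\ref{clm:vote}, its error exceeds $\alpha$ with probability at most $2^{-s}\le\beta/T$. A union bound over the rounds gives accuracy. Appendix~\ref{app:oblivious} evaluates $N=kn$.
\end{proof}

\section{Prediction for Halfspaces with Adaptive Adversary}
An adaptive adversary can produce exponentially many runs, so counting them no longer helps. We allow the predictor to choose the query's hyperplane as a third part, and we bound the uncertainty by the dimension.

\subsection{Additional Preliminaries}
For $\theta\in\Theta=\R^{d+1}$ and $x\in\R^d$, let $c_\theta(x)=+1$ if $\langle\theta,(x,-1)\rangle\ge0$, and $c_\theta(x)=-1$ otherwise. These concepts are the halfspaces over $\R^d$, a class of VC dimension $d+1$.

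\begin{definition}[Tukey depth]
Given $\theta_1,\dots,\theta_k\in\R^{d+1}$, not necessarily distinct, $\dep(\theta)$ is the minimum of $|\{i:\theta_i\in H\}|$ over closed halfspaces $H\subset\R^{d+1}$ containing $\theta$. For nonempty $V$, let $\dep(V)=\max_{\theta\in V}\dep(\theta)$.
\end{definition}

\begin{fact}[Centerpoint theorem~\cite{Rado46}]\label{fact:center}
Some point of $\R^{d+1}$ has depth at least $k/(d+2)$.
\end{fact}

\begin{observation}\label{obs:agree}
For all $\theta$ and $x$, at least $\dep(\theta)$ indices $i$ satisfy $c_{\theta_i}(x)=c_\theta(x)$.
\end{observation}
\begin{proof}
The set $\{\theta':c_{\theta'}(x)=c_\theta(x)\}$ is an open or closed halfspace containing $\theta$. In either case it includes a closed halfspace containing $\theta$.
\end{proof}

\subsection{Weights for Halfspaces}
Put $M=5^{d+1}$, define $\eta$ by~\eqref{eq:eta}, and set
\[
\Delta=\lceil\ln(6T/\beta)/\eta\rceil,\qquad s=(d+1)\Delta,\qquad k=4(d+2)s.
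\]
Let $m$ be the sample size that Fact~\ref{fact:pac} gives for halfspaces with $a=\alpha s/k$ and $b=s/(6k)$. Split $S$ into $k$ blocks of size $m$. By a fixed rule, choose $\theta_i$ consistent with block $i$, or $\theta_i=0$ if there is no such vector. These vectors are never changed.

A query $x$ splits $V$ into $V^+,V^0,V^-$ according to the sign of $\langle\theta,(x,-1)\rangle$. Writing $\dim$ for affine dimension, define
\[
\score(V)=\dep(V)-\Delta\dim V,\qquad w_S(V)=e^{\eta\cdot\score(V)}.
\]
Replacing an example changes at most one $\theta_i$, and so changes each depth by at most $1$. Hence the weights are $\eta$-stable.

\subsection{Analysis}
\begin{claim}\label{clm:split}
Let $V$ be a set reached by Algorithm~\ref{alg:generic}, and let $x\in\R^d$. Either $V$ is its only part at $x$, or it has three parts, with $\dim V^\pm=\dim V$, $\dim V^0=\dim V-1$, and
\begin{equation}\label{eq:convex}
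\dep(V^0)\ge\min\{\dep(V^+),\dep(V^-)\}.
\end{equation}
\end{claim}
\begin{proof}
The set $V$ is defined by finitely many homogeneous linear equations and strict inequalities. It is therefore a convex, relatively open subset of a subspace $W$. If $V$ has at least two parts, then the form $\langle\cdot,(x,-1)\rangle$ is not identically zero on $W$, and by convexity it vanishes somewhere in $V$. Openness then gives all three parts, with the stated dimensions.

The segment from a deepest point of $V^+$ to a deepest point of $V^-$ meets $V^0$. Any halfspace containing the meeting point contains an endpoint, which proves~\eqref{eq:convex}.
\end{proof}

\begin{corollary}[Privacy Guarantee]\label{cor:hprivacy}
Against every adaptive adversary, Algorithm~\ref{alg:generic} with these weights is $(\varepsilon,\delta)$-differentially private.
\end{corollary}
\begin{proof}
Let $Z_j=e^{(1-p_j)/5}\,5^{\dim V_j-\dim V_{j-1}}$, and condition on the rounds before $j$. If there is one part, then $Z_j=1$. Otherwise let $p^+,p^0,p^-$ be the probabilities of the three parts, where $p^-\le p^+$ without loss of generality. Claim~\ref{clm:split} gives $p^-\le p^0$, and so $1-p^+\le2p^0$. Since $e^{t/5}\le1+t/4$ on $[0,1]$, the conditional mean of $Z_j$ is at most
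\[
p^+\Big(1+\frac{p^0}2\Big)+\frac54\,p^-+\frac54\cdot\frac{p^0}5
\;\le\;\Big(p^++\frac{p^0}2\Big)+\Big(p^-+\frac{p^0}4\Big)+\frac{p^0}4\;=\;1.
\]
Thus $\E[\prod_jZ_j]\le1$. As $\prod_jZ_j\ge e^{\Lambda/5}\,5^{-(d+1)}$, we get $\E[e^{\Lambda/5}]\le M$, and Claim~\ref{clm:privacy} applies.
\end{proof}

\begin{claim}\label{clm:deep}
If all seeds $U_j$ exceed $\beta/(2T)$, then $\dep(V_j(x))\ge2s$ for every $j\in[T]$ and $x\in\R^d$.
\end{claim}
\begin{proof}
Consider a split of $V=V_{j-1}$ into three parts. They are listed from least to most likely, so the chosen one has probability at least $U_j/3>e^{-\eta\Delta}$. Hence its score is greater than the largest score minus $\Delta$.
\begin{itemize}
\item If a side is chosen, say $V^+$, comparing its score with that of $V^0$ gives $\dep(V^+)>\dep(V^0)$. Then~\eqref{eq:convex} forces $\dep(V^0)\ge\dep(V^-)$, so $\dep(V^+)=\dep(V)$.
\item If $V^0$ is chosen, comparing its score with those of both sides gives $\dep(V^0)>\dep(V)-2\Delta$.
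\end{itemize}
So along $V_0,\dots,V_{j-1},V_j(x)$ the depth falls only when the dimension does, and then by less than $2\Delta$. It starts at $k/(d+2)=4s$ or more by Fact~\ref{fact:center}, and it loses at most $2\Delta(d+1)=2s$.
\end{proof}

\begin{theorem}\label{thm:halfspace}
Halfspaces over $\R^d$ have an $(\varepsilon,\delta,\alpha,\beta)$-differentially private predictor for $T$ queries against adaptive online adversaries, with sample size
\[
N=O\Big(\frac{d^4\,(d+\log(1/\delta))}{\alpha\varepsilon}\log\frac{2d}\alpha\,\log\frac T\beta\Big)
=\tilde O\Big(\frac{d^5\log T}{\alpha\varepsilon}\Big).
\]
\end{theorem}
\begin{proof}
Privacy is Corollary~\ref{cor:hprivacy}. With probability at least $1-\beta/2$, all seeds exceed $\beta/(2T)$. In that case, by Claim~\ref{clm:deep} and Observation~\ref{obs:agree}, every $h_j$ errs only at points mislabeled by at least $2s$ of the $c_{\theta_i}$. By the choice of $m$ and Claim~\ref{clm:vote}, these points have measure at most $\alpha$, except with probability $2^{-s}$. Since $s\ge\Delta\ge2\ln(6/\beta)$, we have $2^{-s}\le\beta/2$. Appendix~\ref{app:halfspace} evaluates $N=km$.
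\end{proof}

\appendix
\section{Appendix}
\subsection{Claims on the Generic Framework}\label{app:generic}
\begin{proof}[Proof of Claim~\ref{clm:privacy}]
The run $(V_1,\dots,V_T)$ determines the transcript, and the finite set of possible runs does not depend on the dataset. Fix a run and neighbors $S,S'$. Let $p_j$ and $q_j$ be the probabilities of its $j$-th choice under $S$ and $S'$.

The ratio $(1-p_j)/p_j$ is the total weight of the rejected parts divided by the weight of the chosen part. Stability therefore gives $(1-q_j)/q_j\le e^{2\eta}(1-p_j)/p_j$. Add $1$ and multiply by $p_j$:
\[
\frac{p_j}{q_j}\le1+(e^{2\eta}-1)(1-p_j)\le e^{4\eta(1-p_j)},
\]
where we used $e^{2\eta}-1\le4\eta$ for $\eta\le1/2$. So the run is at most $e^{4\eta\Lambda}$ times as likely under $S$ as under $S'$. This factor is at most $e^\varepsilon$ unless $\Lambda>5\ln(M/\delta)$. By Markov's inequality for $e^{\Lambda/5}$, the exceptional runs have total probability at most $\delta$ under $S$.
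\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:vote}]
Call $f_i$ \emph{good} if $\err_\cD(f_i)\le\alpha s/k$, and \emph{bad} otherwise. The probability that at least $s$ are bad is at most $\binom ks(s/(6k))^s\le(e/6)^s\le2^{-s}$. Suppose that fewer than $s$ are bad. Then a point mislabeled by $2s$ hypotheses is mislabeled by at least $s$ good ones. For $x\sim\cD$, the expected number of good hypotheses that mislabel $x$ is at most $\alpha s$. By Markov's inequality, such points have measure at most $\alpha$.
\end{proof}

\subsection{Sample Size for the Oblivious Adversary}\label{app:oblivious}
With $\delta'=\min\{\delta,\alpha/200\}$, the coefficient in~\eqref{eq:n} is
\[
K=\frac{600\,d}{\alpha\rho}=\frac{72000\,d\,\ln\big((T+1)^d/\delta'\big)}{\alpha\varepsilon}=O(B).
\]
The choice $n=\lceil4K\log_2(KT)\rceil$ satisfies~\eqref{eq:n}, because $(n+1)(T+1)\le10K^2T^2\le(KT)^4$. Hence $N=4\lceil\log_2(T/\beta)\rceil\,n=O(B\log(BT)\log(T/\beta))$.

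\subsection{Sample Size for Halfspaces}\label{app:halfspace}
Here $1/\eta=O((d+\log(1/\delta))/\varepsilon)$ and $s/k=1/(4(d+2))$. Therefore
\[
k=4(d+1)(d+2)\Delta=O\Big(\frac{d^2(d+\log(1/\delta))}{\varepsilon}\log\frac T\beta\Big),
\qquad
m=O\Big(\frac{d^2}\alpha\log\frac{2d}\alpha\Big).
\]
Their product is the bound in Theorem~\ref{thm:halfspace}.

\end{document}
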